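\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\AU}{\mathsf{AU}}
\newcommand{\up}[1]{\langle U,#1\rangle}
\newcommand{\row}{\mathit{row}}
\newcommand{\col}{\mathit{col}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Open}{\mathit{Open}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\supp}{\mathit{supp}}

\title{Introducing agents when mutual belief is common belief:\\ a complexity trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{slk} extend dynamic epistemic logic with updates that add an agent, who inherits beliefs from the observers of the addition. They give reduction axioms, and claim completeness and, for the language without unions of updates, a polynomial space decision procedure. The axioms overlook a transitive closure in the update. We determine how far these claims can be recovered for \emph{introductions}: public updates in which a newcomer inherits from a group in a fixed finite family $\G$ and is ascribed nothing else. Restricted to introductions, the union-free proof system is sound and complete for the transitive models in which the mutual belief of each group in $\G$ is also transitive. For every $\G$, its set of theorems is PSPACE-complete, EXPTIME-complete or undecidable, and a closure condition on $\G$ tells which. Two overlapping pairs of agents give undecidability; adding the third pair restores polynomial space. The classification already holds without update modalities, so it covers every extension of multi-agent K4 by positive introspection for the mutual belief of finitely many groups.
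\end{abstract}

\begin{quote}
\textit{The friends of my friends are my friends.} (Proverb)
\end{quote}

\section{Introduction}

Dynamic epistemic logic describes how actions change the beliefs of a fixed set of agents \citep{bms}. \citet{slk} let the set of agents change. In their first example a warden arrives at a dormitory and takes over the beliefs shared by those who see the arrival. They propose axioms reducing such updates to ordinary doxastic logic, and deduce completeness and a PSPACE bound for the language without unions of updates.

There is a gap between the update and the axioms. The update closes the newcomer's accessibility relation under transitivity, so the newcomer inherits the \emph{common} beliefs of the observers. The axioms give the newcomer their \emph{mutual} beliefs, those which each observer holds. On arbitrary transitive models the axioms are therefore unsound.

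One can try to keep the axioms and restrict the models. This article finds out how much that achieves. We fix a finite family $\G$ of groups and allow only \emph{introductions}, in which a newcomer publicly inherits from a group in $\G$ and receives no other beliefs. The resulting union-free proof system $\AU(\G)$ is sound and complete for the models in which mutual belief is common belief for each group in $\G$. Its soundness cannot be extended to any further Kripke frame (Theorem~\ref{thm:complete}).

Decidability is another matter. Call a group \emph{closed} if any two of its members lie together in some subgroup belonging to $\G$. Our main result (Theorem~\ref{thm:main}) classifies the set of theorems of $\AU(\G)$.
\begin{itemize}
\item If two intersecting closed groups have a union that is not closed, it is undecidable.
\item Otherwise, if some closed group has a nonempty subgroup that is not closed, it is EXPTIME-complete.
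\item In all remaining cases it is PSPACE-complete.
\end{itemize}
The lower bounds use no update modalities. In particular, the logic of three K4 agents $a,b,d$ becomes undecidable once the mutual beliefs of $\{a,d\}$ and of $\{b,d\}$ are positively introspective. Undecidability was known for general axioms on compositions of relations \citep{wessel00,wessel01}. Here every axiom is a transitivity axiom, and we obtain the exact boundary for such axioms.

The article is arranged as follows. Section~\ref{sec:background} recalls agent updates and their axioms. Section~\ref{sec:frames} defines introductions and closed groups, with examples. Section~\ref{sec:maze} sets up an undecidable problem about mazes and formalises it. Section~\ref{sec:logic} proves completeness and the classification. Section~\ref{sec:related} compares earlier work and lists what is left open.

\section{Background}\label{sec:background}

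We use countably infinite sets of agents and of fluents. A \emph{model} $M=(S,(R_i),I)$ has a set of worlds, an interpretation of the fluents, and a transitive relation $R_i$ for each agent $i$. All but finitely many $R_i$ are empty. For a finite group $G$ we put $R_G=\bigcup_{i\in G}R_i$, and $R_G^{=}$ is its reflexive closure.

The next definition collects Definitions 6--8 of \citet{slk}. We never delete agents, so we leave out their deletion arrows.

\begin{definition}[Agent-update frame, sum-product update]
A \emph{frame} $U$ on a finite set $B$ of agents has a finite set of events $e$. Each event has an update-free precondition $pre(e)$ and a postcondition setting some fluents to true or false. There are relations $O_i$ and $O_i^+$ on events, with $O_i$ empty for $i\notin B$. We have $i\in Add(e)$ if $e$ has an $O_i^+$-successor, and $i\in Obs(e)$ if $e$ is its own unique $O_i$-successor.

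The worlds of $M*U$ are the pairs $(s,e)$ with $M,s\models pre(e)$. Fluents are as at $s$, modified by the postcondition of $e$. The relation of $i$ is the transitive closure of the following arrows between these worlds.
\begin{description}
\item[unforgotten:] from $(s,e)$ to $(t,e')$, if $sR_it$ and $eO_ie'$;
\item[ascribed:] from $(s,e)$ to $(s,e')$, if $eO_i^+e'$;
\item[inherited:] from $(s,e)$ to $(t,e)$, if $i\in Add(e)$ and $sR_{Obs(e)}t$.
\end{description}
\end{definition}

Formulas are built from fluents with Boolean connectives, the diamond $P_i$ for $R_i$, and update modalities $\up{e}$. We have $M,s\models\up{e}\phi$ iff $M,s\models pre(e)$ and $M*U,(s,e)\models\phi$. The dual boxes are $B_i$ and $[U,e]$. Unions of updates are not in the language. We write $P_G\phi$ for $\bigvee_{i\in G}P_i\phi$. Its dual $B_G\phi$ expresses mutual belief.

The proof system of \citet{slk} consists of propositional logic, the K4 axioms and rules for each $B_i$, distribution and necessitation for each $[U,e]$, and the axioms below. Each diamond is read as the dual of its box. In (A1), $p^e$ is $\top$, $\bot$ or $p$, according to the postcondition of $e$.
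\begin{align*}
\up{e}p&\leftrightarrow pre(e)\wedge p^e \tag{A1}\\
\up{e}\neg\phi&\leftrightarrow pre(e)\wedge\neg\up{e}\phi \tag{A2}\\
\up{e}(\phi\vee\psi)&\leftrightarrow\up{e}\phi\vee\up{e}\psi \tag{A3}\\
\up{e}P_i\phi&\leftrightarrow pre(e)\wedge\bigvee_{eO_ie'}P_i\up{e'}\phi\qquad(i\notin Add(e)) \tag{A4}\\
\up{e}P_i\phi&\leftrightarrow pre(e)\wedge\Big(\bigvee_{eO_ie'}P_i\up{e'}\phi\vee\bigvee_{eO_i^+e'}\up{e'}\phi\\
&\hspace{7em}{}\vee P_{Obs(e)}\up{e}\phi\Big)\qquad(i\in Add(e)) \tag{A5}
\end{align*}

\begin{remark}[The frames must be restricted]
With all frames allowed, this system is inconsistent. Take three events with precondition $\top$ whose only arrows are $eO_g^+e'O_g^+e''$. Let $e'$ make $p$ false and $e''$ make it true. Then (A1) and (A5) prove both $\up{e}P_gP_gp$ and $\neg\up{e}P_gp$. But transitivity for $g$, necessitation and distribution prove $\up{e}P_gP_gp\to\up{e}P_gp$.
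\end{remark}

\section{Introduction frames}\label{sec:frames}

Fix a finite set $A$ of agents, the \emph{residents}, and a family $\G$ of nonempty subsets of $A$.

\begin{definition}[Introduction]
Let $G\in\G$, let $B\supseteq A$ be finite, and let $g\notin B$. The \emph{introduction of $g$ to $G$} is the frame on $B$ with events $e_0,e_1,e_\bot$, preconditions $\top,\top,\bot$, no change of fluents, and just these arrows:
\begin{itemize}
\item $O_i$ is the identity on $\{e_0,e_1\}$ for $i\in G$;
\item $O_i=\{e_0,e_1\}^2$ for $i\in B\setminus G$;
\item $O_g^+=\{(e_0,e_\bot),(e_1,e_\bot)\}$.
\end{itemize}
In the \emph{looped} introduction, $O_g^+$ is instead the identity on $\{e_0,e_1\}$. The proof system $\AU(\G)$ is that of Section~\ref{sec:background}, with all frames in all formulas restricted to introductions. The system $\AU^\circ(\G)$ uses looped introductions.
\end{definition}

The observers of $e_0$ and $e_1$ are exactly the members of $G$. Having two interchangeable events lets the other agents of $B$ keep their beliefs, and learn of the newcomer, without counting as observers. Since $e_\bot$ never happens, nothing is ascribed. A loop, as in the warden example of \citet{slk}, also makes the newcomer consider the current world possible.

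\begin{definition}[$\G$-model]
A model is a \emph{$\G$-model} if $R_G$ is transitive for each $G\in\G$. It is a \emph{weak $\G$-model} if each $R_G^{=}$ is transitive.
\end{definition}

\begin{definition}[Closed, merging, flat]
A nonempty finite group $C$ is \emph{closed} if any two distinct members of $C$ lie in some $G\in\G$ with $G\subseteq C$. The family $\G$ is \emph{merging} if the union of two intersecting closed groups is always closed. It is \emph{flat} if it is merging and every nonempty subset of a closed group is closed.
\end{definition}

Singletons and members of $\G$ are closed. In a $\G$-model, $R_C$ is transitive for every closed $C$: a path $xR_iyR_jz$ with $i,j\in C$ is shortened by $R_i$ if $i=j$, and by some $R_G\subseteq R_C$ otherwise.

\subsection{Examples}

\begin{example}
Suppose the only arrows are $sR_atR_bt'$, and $p$ holds only at $t'$. After $g$ is introduced to $\{a,b\}$, the formula $P_gp$ holds at $(s,e_0)$. Axiom (A5) equates this with $P_ap\vee P_bp$, which fails at $s$. The model is not a $\G$-model when $\{a,b\}\in\G$.
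\end{example}

\begin{example}
Three residents already show all the cases of the classification. Allowing more introductions can make the problem easier.
\begin{center}
\begin{tabular}{lll}
\toprule
Groups in $\G$ & Kind & Theorems of $\AU(\G)$\\
\midrule
$\{a,d\}$ & flat & PSPACE-complete\\
$\{a,d\},\{b,d\}$ & not merging & undecidable\\
$\{a,d\},\{b,d\},\{a,b,d\}$ & merging, not flat & EXPTIME-complete\\
$\{a,d\},\{b,d\},\{a,b\}$ & flat & PSPACE-complete\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\subsection{Families that do not merge}

The second row of the table is typical.

\begin{lemma}\label{lem:fork}
If $\G$ is not merging, there are $G_1,G_2\in\G$ and distinct residents $a,b,d$ such that $a,d\in G_1$, $b,d\in G_2$, and no member of $\G$ contained in $G_1\cup G_2$ contains both $a$ and $b$.
\end{lemma}

\begin{proof}
Take closed groups $C_1,C_2$ with a common member $d$ and a union that is not closed. Some distinct $a,b\in C_1\cup C_2$ lie together in no member of $\G$ contained in that union. They cannot lie in the same $C_k$, so we may assume $a\in C_1\setminus C_2$ and $b\in C_2\setminus C_1$. Closedness supplies $G_1\subseteq C_1$ and $G_2\subseteq C_2$.
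\end{proof}

\section{A maze formalised}\label{sec:maze}

Our undecidability proof uses the \emph{pairs} of worlds along a path as the cells of a grid. We first describe what will happen on the grid.

\subsection{The maze}

\begin{definition}[Maze]
A \emph{maze} has a finite alphabet $\Lambda$, a letter $o\in\Lambda$, and binary relations $\Next,\Open,X_1,X_2$ on $\Lambda$. A \emph{word} is a finite sequence $\sigma_0\sigma_1\dots$ with $\sigma_0=o$ and consecutive letters related by $\Next$.

Given words $\sigma$ and $\tau$, the cell $(k,l)$ in row $k$ and column $l$ carries the pair $(\sigma_k,\tau_l)$. It is \emph{open} if this pair is in $\Open$. The \emph{reached} cells form the least set that contains $(0,0)$ and contains an open cell $(k,l)$ whenever it contains $(k-1,l)$ or $(k,l-1)$.

The maze is \emph{solvable} if, for some $\sigma$ and $\tau$, a single column has both a reached cell carrying a pair in $X_1$ and a reached cell carrying a pair in $X_2$.
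\end{definition}

\begin{lemma}\label{lem:maze}
The halting problem reduces to solvability of mazes.
\end{lemma}

\begin{proof}
Take a deterministic Turing machine started on a blank one-way tape. Assume that it never falls off the left end and that its initial state is not halting. For $p\equiv3\pmod 6$, write its run on $p-2$ cells as an infinite sequence $c_1c_2\dots=\#C_0\#C_1\#\dots$ of configurations. A symbol may record the head and its state. The head disappears if it leaves these cells, and a halted configuration is repeated. The sequence begins with the $p$ symbols $\#h\square^{p-3}\#$, where $\square$ is the blank and $h$ is the initial head on a blank. It continues by
\[
c_{k+p}=f(c_k,c_{k+1},c_{k+2})\qquad(k\ge1),
\]
where the usual local rule $f$ is independent of $p$. The machine halts iff a halting symbol occurs for some such $p$. Any occurrence is at a position greater than $p$.

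A \emph{trial} of width $p\equiv3\pmod6$ is any infinite sequence of symbols beginning with $\#h\square^{p-3}\#$. Encode it by the letter $o$, followed at each position $k\ge1$ by a letter recording $k\bmod6$, the triple $(c_k,c_{k+1},c_{k+2})$, whether $k=1$, and whether $k=p+1$. The finite prefixes of these encodings form a regular language. After adding the state of a deterministic automaton to each letter, the nonempty ones are exactly the words for a suitable relation $\Next$.

Let $\sigma$ encode a prefix of a trial $c$, and $\tau$ a prefix of a trial $c'$ of width $p$. Make all of row $0$ open, and no other cell of column $0$. For $k,l\ge1$, put $\delta=(l-k)\bmod6$ and use the following conditions, which depend only on $(\sigma_k,\tau_l)$.
\begin{center}
\begin{tabular}{ll}
\toprule
$\delta$ & The cell $(k,l)$ is open iff\\
\midrule
$0$ & $c'_l=c_k$, and $k>1$ or $l=1$\\
$3$ & $c'_l=f(c_k,c_{k+1},c_{k+2})$, and $k>1$ or $l=p+1$\\
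$2,5$ & $k>1$\\
$1,4$ & never\\
\bottomrule
\end{tabular}
\end{center}
Only $(1,1)$ and $(1,p+1)$ can be open in row $1$. A move changes $l-k$ by one, and $\delta=1,4$ are walls. So, outside row $0$, the reached cells lie on two staircases, with $l-k\in\{0,-1\}$ and $l-k\in\{p,p-1\}$. Following the staircases gives:
\begin{itemize}
\item for $l\ge1$, the cell $(l,l)$ is reached iff $c'_k=c_k$ for all $1\le k\le l$;
\item for $l>p$, the cell $(l-p,l)$ is reached iff $c'_{k+p}=f(c_k,c_{k+1},c_{k+2})$ for all $1\le k\le l-p$.
\end{itemize}
Let $X_1$ say that $k,l\ge1$, $\delta=0$ and $c'_l$ is a halting symbol. Let $X_2$ say that $k,l\ge1$ and $\delta=3$. A solution in column $l$ makes both displayed conditions true. As $p\ge3$, they show that $c'_1\dots c'_l$ is a prefix of the true run, and it ends in a halting symbol. Conversely, a halting run used for both $c$ and $c'$ gives a solution.
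\end{proof}

\subsection{The formula}

Suppose $\G$ is not merging, and take $G_1,G_2,a,b,d$ from Lemma~\ref{lem:fork}. Let $\zeta$ be the conjunction of $B_i\bot$ for $i\in(G_1\cup G_2)\setminus\{a,b,d\}$.

Given a maze, we use a fluent $q$ and \emph{sort} fluents $\row'$, $\col'$, $\row_\lambda$, $\col_\lambda$ for $\lambda\in\Lambda$. Let $\theta$ be the conjunction of the following.
\begin{enumerate}
\item $\zeta$, and at most one sort fluent is true.
\item $\row_\mu\to P_b(\row'\wedge P_a\row_\lambda)$ and $\col_\lambda\to P_a(\col'\wedge P_b\col_\mu)$, for $(\lambda,\mu)\in\Next$.
\item $\row_o\to P_d\col_o$.
\item $\row'\to B_a\neg\col_\lambda$ and $\row_\lambda\to B_a\neg\col'$, for all $\lambda$.
\item $\row_\lambda\to B_b\neg\col_\mu$, for $(\lambda,\mu)\in\Open$.
\item $\row_\lambda\to B_d(\col_\mu\to q)$ for $(\lambda,\mu)\in X_1$, and $\row_\lambda\to B_d(\col_\mu\to\neg q)$ for $(\lambda,\mu)\in X_2$.
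\end{enumerate}
Let $\Phi$ say that no sort fluent is true and that
\[
\zeta\wedge B_a\bot\wedge B_b\bot\wedge\bigwedge_{\lambda\in\Lambda}P_d\row_\lambda\wedge B_d\theta .
\]

\subsection{A solution gives a contradiction}

\begin{lemma}\label{lem:unsat}
If the maze is solvable, $\Phi$ is false at every world of every weak $\G$-model.
\end{lemma}

\begin{proof}
Suppose $\Phi$ holds at $s$. Let $sR_dx$ and $xR_{\{a,b,d\}}y$, where $y$ satisfies a sort fluent. Then $y\ne s$, so $sR_{G_1}y$ or $sR_{G_2}y$. Among the agents of $G_1\cup G_2$, only $d$ has arrows at $s$. Hence $sR_dy$, and $\theta$ holds at $y$.

Take solving words $\sigma,\tau$. Start at a $d$-successor of $s$ carrying the last letter of $\sigma$, and apply clauses 2 and 3 repeatedly. We get worlds, all satisfying $\theta$, with
\[
x_{k+1}\,R_b\,x'_k\,R_a\,x_k,\qquad x_0\,R_d\,y_0,\qquad y_l\,R_a\,y'_l\,R_b\,y_{l+1}.
\]
The sorts of $x_k,x'_k,y_l,y'_l$ are $\row_{\sigma_k},\row',\col_{\tau_l},\col'$, respectively. In particular, no $x_k$ or $x'_k$ equals any $y_l$ or $y'_l$.

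We claim that $x_kR_dy_l$ for every reached cell $(k,l)$. This holds for $(0,0)$. Suppose it holds for $(k,l)$ and that $(k+1,l)$ is open. From $x'_kR_ax_kR_dy_l$ we get $x'_kR_{G_1}y_l$. Clauses 1 and 4 exclude every agent except $d$. From $x_{k+1}R_bx'_kR_dy_l$ we then get $x_{k+1}R_{G_2}y_l$, and clauses 1 and 5 again leave only $d$. If $(k,l+1)$ is open, the same reasoning gives first $x_kR_dy'_l$ and then $x_kR_dy_{l+1}$.

In the solving column $l$, clause 6 now makes both $q$ and $\neg q$ true at $y_l$.
\end{proof}

\subsection{Without a solution there is a model}

\begin{lemma}\label{lem:sat}
If the maze is not solvable, $\Phi$ is satisfiable in a $\G$-model.
\end{lemma}

\begin{proof}
Grow a tree from a root $s$, using fresh worlds to witness the diamonds in $\Phi$ and in clauses 2 and 3. Each world other than $s$ has just the sort for which it was created.

Let $x$ have a sort $\row_\lambda$, and let $y$ be a descendant with a sort $\col_\mu$. The path from $x$ to $y$ contains one $d$-arrow. Reading outwards from that arrow gives words $\sigma_0\dots\sigma_k$ and $\tau_0\dots\tau_l$. Call $(x,y)$ \emph{reached} if $(k,l)$ is reached for these words. Extending the words does not affect this.

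Add $d$-arrows from $s$ to all other worlds. For each reached pair $(x,y)$, let $x'$ and $x^+$ be the parent and grandparent of $x$, if its parent is not $s$. Let $y'$ be any child of $y$, and $y^+$ the child of $y'$. Add these \emph{cross arrows}, whenever their endpoints exist:
\begin{itemize}
\item $d$-arrows $(x,y)$, $(x',y)$ and $(x,y')$;
\item the $a$-arrow $(x',y')$;
\item $b$-arrows $(x^+,y)$ and $(x,y^+)$, each only if that pair is not reached.
\end{itemize}
The $d$-arrows of the tree from rows to columns are among the cross arrows. Give the universal relation to all residents outside $G_1\cup G_2$, and the empty relation to all remaining agents.

We check that $R_a$, $R_b$, $R_d$, $R_{\{a,d\}}$ and $R_{\{b,d\}}$ are transitive. A two-arrow path from $s$ begins with $d$ and is shortened by a $d$-arrow. No arrow of $a$, $b$ or $d$ enters $s$. A path with one $a$-arrow and one $b$-arrow imposes no requirement. The tree arrows among rows, and those among columns, alternate between $a$ and $b$. Cross $a$-arrows compose only with tree $b$-arrows, and cross $b$-arrows only with tree $a$-arrows. Two cross arrows never compose. This leaves six cases, for a reached pair $(x,y)$:
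\begin{center}
\begin{tabular}{ll}
\toprule
Path & Shortened by\\
\midrule
$x'R_axR_dy$ \quad or \quad $xR_dyR_ay'$ & $d$\\
$x'R_dyR_ay'$ \quad or \quad $x'R_axR_dy'$ & $a$\\
$x^+R_bx'R_dy$ \quad or \quad $xR_dy'R_by^+$ & $b$ or $d$\\
\bottomrule
\end{tabular}
\end{center}
Now take $G\in\G$. If $G\not\subseteq G_1\cup G_2$, then $R_G$ is universal. Otherwise $G$ omits $a$ or $b$, so $R_G$ is empty or one of the five relations just checked. We have a $\G$-model.

Clauses 1--4 hold by construction. A cross $b$-arrow joins an unreached cell which immediately follows a reached one. Such a cell is not open, so clause 5 holds.

Make $q$ true at $y$ iff some reached pair $(x,y)$ carries letters in $X_1$. The $d$-arrows from a sort $\row_\lambda$ to a sort $\col_\mu$ are exactly the reached pairs. So clause 6 could fail only if reached pairs $(x,y)$ and $(\tilde x,y)$ carried letters in $X_1$ and $X_2$. Both $x$ and $\tilde x$ are ancestors of $y$, so that branch would solve the maze. Hence $\Phi$ holds at $s$.
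\end{proof}

\section{The logic of introductions}\label{sec:logic}

\subsection{Soundness and completeness}

\begin{theorem}[Soundness and completeness]\label{thm:complete}
The theorems of $\AU(\G)$ are exactly the formulas of its language valid in all $\G$-models. A model in which they all hold under every interpretation of the fluents is a $\G$-model. The same statements hold for $\AU^\circ(\G)$ and weak $\G$-models. In both systems a provably equivalent update-free formula can be computed in polynomial time, if repeated subformulas are shared.
\end{theorem}

\begin{proof}
Let $U$, on $B$, introduce $g$ to $G$, and let $M$ be a $\G$-model. Before closure, the relation of $i\in B$ in $M*U$ is the product of $R_i$ and $O_i$. That of $g$ is the product of $R_G$ and the identity. These are already transitive, so (A1)--(A5) hold in $M$.

For update necessitation, obtain $M^U$ from $M$ by replacing $R_g$ with $R_G$ and emptying the relations outside $B\cup\{g\}$. This is a $\G$-model, and projection is a bounded morphism from $M*U$ onto it. Any bounded morphism $M_1\to M_2$ induces one $M_1*U'\to M_2*U'$ for each introduction $U'$. By induction on formulas, bounded morphisms therefore preserve and reflect truth, including for formulas with updates. So a formula valid in $\G$-models holds throughout $M*U$. The other axioms and rules are plainly sound.

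For update-free $\phi$, obtain $\phi^U$ by replacing $P_g$ with $P_G$, and replacing $P_j\psi$ with $\bot$ for $j\notin B\cup\{g\}$. All modalities are normal, so provable equivalents can be interchanged. Axiom (A2) gives $\vdash\neg\up{e_\bot}\chi$ for all $\chi$. An induction using (A1)--(A5) then gives
\[
\vdash\up{e_k}\phi\leftrightarrow\phi^U\qquad(k=0,1).
\]
We eliminate updates from the inside out. The modalities of residents are never rewritten, so the number of distinct subformulas stays linear in the input length.

Given update-free $\phi$ and $G\in\G$, choose $B$ to contain all agents of $\phi$, and choose $g\notin B$. Then $\phi^U=\phi$. From $P_gP_g\phi\to P_g\phi$ we derive $\up{e_0}P_gP_g\phi\to\up{e_0}P_g\phi$, which reduces to
\[
P_GP_G\phi\to P_G\phi .
\]
This scheme defines transitivity of $R_G$, which proves the second assertion. It amounts to the Sahlqvist formulas $P_iP_jp\to P_Gp$ for $i,j\in G$. By Sahlqvist's theorem \citep{bdv}, these and the K4 axioms prove every update-free formula valid in $\G$-models. Completeness follows by elimination of updates.

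For looped introductions, use $R_G^{=}$ as the newcomer's relation and translate $P_g\psi$ as $\psi\vee P_G\psi$. The derived scheme is equivalent to $P_GP_G\phi\to\phi\vee P_G\phi$. It is again Sahlqvist, and defines transitivity of $R_G^{=}$.
\end{proof}

\subsection{The classification and its lower bounds}

\begin{theorem}[Trichotomy]\label{thm:main}
For each fixed finite family $\G$, the set of theorems of $\AU(\G)$ is
\begin{enumerate}
\item PSPACE-complete if $\G$ is flat;
\item EXPTIME-complete if $\G$ is merging but not flat;
\item undecidable, and complete for the recursively enumerable sets, if $\G$ is not merging.
\end{enumerate}
The same classification holds for the update-free theorems. The three lower bounds also hold for $\AU^\circ(\G)$.
\end{theorem}

By Theorem~\ref{thm:complete} it suffices to study satisfiability of update-free formulas. We prove the lower bounds here and the upper bounds in the next two subsections.

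\begin{proof}[Proof of the lower bounds]
Case 3 follows from Lemmas~\ref{lem:maze}--\ref{lem:sat}: in either system, $\neg\Phi$ is a theorem iff the machine halts. The theorems are recursively enumerable because proofs can be checked.

Satisfiability in K4 is PSPACE-hard \citep{ladner}. A transitive model for one agent becomes a $\G$-model when the other relations are empty. This gives case 1.

In case 2 some closed group contains distinct $a,b$ with $\{a,b\}\notin\G$, since otherwise all its nonempty subsets would be closed. Choose $G\in\G$ containing $a,b$. The following problem is EXPTIME-hard \citep{fl,bdv}: given unimodal formulas $\alpha,\beta$, is there a Kripke model $(W,R,V)$, with arbitrary $R$, in which $\alpha$ holds everywhere and $\beta$ somewhere? With a fresh fluent $m$, translate $\Box\psi$ as $B_aB_b(m\to\psi')$, where $\psi'$ is the translation of $\psi$. Consider
\[
m\wedge\alpha'\wedge\beta'\wedge B_G(m\to\alpha').
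\]
Given $(W,R,V)$, add a copy $\bar w$ of each $w\in W$ and make $m$ true just on $W$. Put $wR_a\bar w$, and put $\bar wR_bv$ when $wRv$. Give the other residents the universal relation. Both $R_a$ and $R_b$ are transitive, and any member of $\G$ other than $\{a\}$ or $\{b\}$ contains another resident. So we get a $\G$-model satisfying the formula.

Conversely, let the formula hold at $s$ in a weak $\G$-model. The set $R_G^{=}(s)$ is closed under $R_a$ and $R_b$. Its $m$-worlds, related by an $a$-step followed by a $b$-step, give the required $(W,R,V)$.
\end{proof}

\begin{remark}
\citet{slk} keep the set of fluents fixed. The lower bounds survive this restriction. Replace each fluent $p$ by $P_{g_p}\top$, for a fresh non-resident $g_p$ whose relation is the identity on the worlds where $p$ was true.
\end{remark}

\subsection{Decidability}

Assume $\G$ is merging. Fix an update-free $\phi$ in negation normal form, with set of subformulas $\Sigma$, and put $N=|\Sigma|$. We consider only residents and the agents occurring in $\phi$.

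The difficulty is that a new world must be related consistently to all its ancestors. We show that polynomially many facts about the ancestors suffice.

A \emph{type} is a subset of $\Sigma$ which omits $\bot$, contains no fluent together with its negation, and contains both conjuncts of each of its conjunctions and a disjunct of each of its disjunctions.

\begin{definition}[Diagram, gluing]
A \emph{diagram} is a set of points $x$ with types $t(x)$ and relations $R_i$ such that:
\begin{itemize}
\item $R_C$ is transitive for every closed $C$;
\item if $B_i\psi\in t(x)$ and $xR_iy$, then $\psi\in t(y)$.
\end{itemize}
A \emph{gluing} of a diagram $H$ (the history) to a disjoint diagram $F$ (the future) is a diagram obtained from their union by adding arrows from $H$ to $F$ only.
\end{definition}

Induced substructures of diagrams are diagrams. Patterns describe the reasons why an arrow cannot be used in a gluing.

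\begin{definition}[Pattern]
Each $B_i\psi\in\Sigma$ is an \emph{atomic pattern}, with support $\{i\}$. A point matches it \emph{backwards} if its type contains $B_i\psi$, and \emph{forwards} if its type omits $\psi$.

For closed $C$, a \emph{compound pattern} with support $C$ is a tuple $(\pi_i)_{i\in C}$ of patterns with $i\in\supp(\pi_i)$. Each $\pi_i$ must be atomic or have support properly contained in $C$. A point $x$ matches the tuple backwards if some $x'$ with $x'R_C^{=}x$ matches all the $\pi_i$ backwards. A point $z$ matches it forwards if some $z'$ with $zR_C^{=}z'$ matches all the $\pi_i$ forwards.
\end{definition}

Closed groups have at most $n=\max(1,|A|)$ members. Thus the syntax tree of a pattern has at most $c$ vertices, for a constant $c$ depending on $n$. The set $\Pi$ of patterns therefore has size polynomial in $N$. A match at $x$ is witnessed by $x$ and at most $c$ further points, and persists in any larger diagram.

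Say that $i$ is \emph{blocked} at $(x,z)\in H\times F$ if some pattern with $i$ in its support is matched backwards by $x$ in $H$ and forwards by $z$ in $F$.

\begin{lemma}[Gluing]\label{lem:glue}
No gluing of $H$ to $F$ contains a blocked arrow. Adding all unblocked arrows gives a gluing.
\end{lemma}

\begin{proof}
The first assertion is proved by induction on patterns. The atomic case is the condition on boxes. Suppose a compound pattern with support $C$ is matched at $(x,z)$, with witnesses $x',z'$. By induction no $i\in C$ has an arrow from $x'$ to $z'$. An arrow $xR_Cz$ would give $x'R_Cz'$ by transitivity.

Now add all unblocked arrows. The atomic patterns ensure the condition on boxes. For transitivity, let $C$ be closed, $x'R_C^{=}x$ in $H$, and $zR_C^{=}z'$ in $F$. It suffices to show that if all of $C$ is blocked at $(x',z')$, then all of $C$ is blocked at $(x,z)$.

For each $i\in C$ choose a pattern $\pi_i$ blocking $i$ at $(x',z')$. Put
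\[
D=C\cup\bigcup_{i\in C}\supp(\pi_i).
\]
Each of these supports is closed and meets $C$. Since $\G$ is merging, $D$ is closed. Also $x'R_D^{=}x$ and $zR_D^{=}z'$.

If some compound $\pi_i$ has support $D$, transitivity of $R_D$ shows that it is also matched at $(x,z)$. Otherwise choose, for every $j\in D$, one of the $\pi_i$ with $j$ in its support. These choices form a compound pattern with support $D$, matched at $(x,z)$ with witnesses $x',z'$. In both cases all of $D$ is blocked at $(x,z)$.
\end{proof}

\begin{definition}[Certificate]
A \emph{node} $\nu=H+z$ is a gluing of a finite, possibly empty, diagram $H$ to a diagram with one point $z$. Its type is $t(z)$.
\begin{itemize}
\item $\In(\nu)$ consists of the patterns $\pi$ matched backwards in $H$ by some $x$ with $xR_{\supp(\pi)}z$.
\item $\Out_i(\nu)$ consists of the patterns with $i$ in their support that $z$ matches backwards in $H+z$.
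\end{itemize}
A node $\nu'$ \emph{serves} a formula $P_i\psi\in t(\nu)$ if $\psi\in t(\nu')$ and $\Out_i(\nu)\subseteq\In(\nu')$. A \emph{certificate} is a set of nodes in which some type contains $\phi$, and every diamond formula of every node is served by a node of the set.
\end{definition}

\begin{lemma}\label{lem:cert}
If a certificate exists, $\phi$ is satisfiable in a $\G$-model.
\end{lemma}

\begin{proof}
Every point of a diagram is \emph{$0$-fulfilled}. A point is \emph{$(m+1)$-fulfilled} if each $P_i\psi$ in its type has an $m$-fulfilled $i$-successor whose type contains $\psi$. We prove the following by induction on $m$. For every node $\nu$ of the certificate, some diagram has an $m$-fulfilled point of type $t(\nu)$ which matches no pattern of $\In(\nu)$ forwards.

Let $\nu=H+z$. For $m=0$ take the diagram on $\{z\}$ and apply the first part of Lemma~\ref{lem:glue}.

For the induction step, consider $P_i\psi\in t(z)$. Applying the hypothesis to a node serving it gives a diagram with an $m$-fulfilled point $y$. We have $\psi\in t(y)$, and $y$ matches no pattern of $\Out_i(\nu)$ forwards. By Lemma~\ref{lem:glue}, we can glue $H+z$ to this diagram with $zR_iy$.

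Do so for all diamond formulas of $z$, using disjoint diagrams. The union of these gluings is a diagram, since no path meets two of the added parts. It is a gluing of $H$ to the diagram $F$ consisting of $z$ and the added parts. In $F$ the point $z$ is $(m+1)$-fulfilled. By Lemma~\ref{lem:glue} it matches no pattern of $\In(\nu)$ forwards. This completes the induction.

Finally we use first-order compactness. Take the axioms for diagrams and new unary predicates $Q_0,Q_1,\dots$. Require a point in $Q_0$ whose type contains $\phi$. For each $k$, require every diamond formula of a point in $Q_k$ to have a witness in $Q_{k+1}$. Any finite part of this theory holds in one of the diagrams above, with $m$ large and $Q_k$ the $(m-k)$-fulfilled points.

Restrict a model of the whole theory to $\bigcup_kQ_k$. This is a diagram in which all diamond formulas have witnesses. Interpret each fluent by membership in types. Induction on formulas shows that every point satisfies all formulas in its type.
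\end{proof}

\begin{proof}[Proof of the EXPTIME upper bound]
Put $\kappa=c|\Pi|+1$. We claim that a satisfiable $\phi$ has a certificate whose histories have at most $\kappa$ points.

Fix a $\G$-model satisfying $\phi$. Any sequence $s_0,\dots,s_l$ of its worlds gives a node on the points $0,\dots,l$. The type of $x$ consists of the formulas of $\Sigma$ true at $s_x$, and $xR_iy$ iff $x<y$ and $s_xR_is_y$. Take all such nodes with $l\le\kappa$.

Let $\nu$ be one of them and let $P_i\psi\in t(\nu)$. Keep the last point of $\nu$ and witnesses for its backward matches of $\Out_i(\nu)$. This leaves at most $\kappa$ points. Append an $i$-successor of $s_l$ satisfying $\psi$. The resulting node serves $P_i\psi$, which proves the claim.

There are exponentially many nodes of this size, up to isomorphism. Repeatedly delete any node with a diamond formula not served by a remaining node. By the claim and Lemma~\ref{lem:cert}, $\phi$ is satisfiable iff it belongs to the type of a surviving node.
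\end{proof}

\subsection{Polynomial space}

Assume now that $\G$ is flat. The maximal closed groups partition the agents; call them \emph{blocks}. Every pair of agents in a block is closed. This forces long paths to repeat their requirements.

Consider a diagram containing points $0,\dots,l$ and steps $(k-1)R_{i_k}k$, with all $i_k$ in one block $K$. For $x<y$ put $L(x,y)=\{i\in K: xR_iy\}$. A \emph{pivot} of $(x,y)$ is a step $k$, with $x<k\le y$, such that
\[
i_k\in L(x,k)\cap L(k-1,y)\cap L(x,y).
\]

\begin{lemma}[Long paths]\label{lem:pivot}
If $l\ge r^n$, there are an agent $i$ and steps $k_1<\dots<k_r$, all taken by $i$, such that $(k_\alpha-1)R_ik_\beta$ whenever $\alpha\le\beta$.
\end{lemma}

\begin{proof}
For $x<y<z$ we have
\begin{equation}\label{eq:split}
L(x,y)\subseteq L(x,z)\quad\text{or}\quad L(y,z)\subseteq L(x,z).
\end{equation}
Otherwise, an agent $i$ violating the first inclusion and an agent $j$ violating the second would contradict transitivity of $R_{\{i,j\}}$.

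We show by induction on $z-x$ that every pair $x<z$ has a pivot. If $L(x,x+1)\subseteq L(x,z)$, the step $x+1$ is one. Otherwise take the largest $y$ strictly between $x$ and $z$ with $L(x,y)\not\subseteq L(x,z)$. For $y<k\le z$ we have $L(x,k)\subseteq L(x,z)$, and hence $L(x,y)\not\subseteq L(x,k)$. By (\ref{eq:split}), $L(y,k)\subseteq L(x,k)$ for all these $k$, including $k=z$. So any pivot of $(y,z)$ is a pivot of $(x,z)$.

Call $(x,y)$ an \emph{$i$-pair} if it has a pivot taken by $i$. Label each point $y$ with the vector giving, for each $i\in K$, the greatest number of consecutive $i$-pairs in a chain ending at $y$. Any two points form an $i$-pair for some $i$, so their labels differ. There are more than $r^n$ points. Hence, for some $i$, there is a chain $y_0<\dots<y_r$ of $i$-pairs.

Let $k_\alpha$ be a pivot of $(y_{\alpha-1},y_\alpha)$ taken by $i$. For $\alpha<\beta$ we have
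\[
(k_\alpha-1)\,R_i\,y_\alpha\,R_i^{=}\,y_{\beta-1}\,R_i\,k_\beta ,
\]
and transitivity finishes the proof. The case $\alpha=\beta$ is the step itself.
\end{proof}

\begin{proof}[Proof of the PSPACE upper bound]
Put $r=N(|\Pi|+2)$. We give an alternating algorithm running in polynomial time, which suffices by \citet{cks}. It builds nodes $\nu_0,\nu_1,\dots$, where $\nu_l$ has points $0,\dots,l$ and history $\nu_{l-1}$.

First guess a one-point node $\nu_0$ whose type contains $\phi$. At $\nu_l$, universally choose a formula $P_i\psi\in t(\nu_l)$, accepting if there is none. Accept if one of $\nu_0,\dots,\nu_l$ serves it. Otherwise guess $\nu_{l+1}$ with $l\,R_i\,(l+1)$ and $\psi\in t(\nu_{l+1})$, and continue. Reject after more than $Nr^n$ steps.

Each guessed node serves the formula for which it was guessed. So the nodes of an accepting computation tree form a certificate, and acceptance implies satisfiability.

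Conversely, let $\phi$ hold at $s_0$ in a $\G$-model. When step $k$ is made for $P_{i_k}\psi_k$, choose an $i_k$-successor $s_k$ of $s_{k-1}$ satisfying $\psi_k$. A \emph{run} is a maximal interval of steps whose agents lie in one block. Let $h_k$ be the modal depth of $\phi$ minus the number of runs begun by step $k$. Give point $k$ the type consisting of the formulas of $\Sigma$ true at $s_k$ and of modal depth at most $h_k$. Put $xR_iy$ iff $x<y$, $s_xR_is_y$, and $i_{x+1},\dots,i_y$ all lie in the block of $i$.

These are legal guesses. Each closed group lies in one block, so its relation is transitive. Along any arrow $xR_iy$ we have $h_y\ge h_x-1$, which gives the condition on boxes and $\psi_k\in t(k)$. A step $k$ is possible only if $h_{k-1}\ge1$, so there are at most $N$ runs.

Suppose a run has $r^n$ steps. Apply Lemma~\ref{lem:pivot} to it. Among the resulting $r$ steps, $|\Pi|+2$ are made for the same formula $P_i\psi$. Number these $k_1<k_2<\dots$, and put $\Omega_\alpha=\Out_i(\nu_{k_\alpha-1})$. Since $(k_\alpha-1)R_ik_\beta$ and matches persist, $\Omega_\alpha\subseteq\In(\nu_{k_\beta})$ for $\alpha\le\beta$. The successive unions of the $\Omega_\alpha$ can grow at most $|\Pi|$ times. So, for some $\beta\ge1$,
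\[
\Omega_{\beta+1}\subseteq\Omega_1\cup\dots\cup\Omega_\beta\subseteq\In(\nu_{k_\beta}).
\]
Then $\nu_{k_\beta}$ already serves $P_i\psi$ at $\nu_{k_{\beta+1}-1}$, and the algorithm would have accepted before making step $k_{\beta+1}$. Hence every run is shorter than $r^n$, and every branch accepts. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Related work and discussion}\label{sec:related}

The updates and the proof system are due to \citet{slk}, and the method of reduction axioms follows \citet{bms}. When an update involves a transitive closure, the usual remedy is a richer static language, as in \citet{lcc}. Theorem~\ref{thm:complete} describes the alternative of keeping the language and the axioms. \citet{hm} established the complexity of the standard multi-agent logics, with and without common knowledge. \citet{agotnes} axiomatises common belief alone, over KD45 agents. In those works common belief is defined by a closure, and is not required to coincide with mutual belief.

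The closest undecidability results we know are those of \citet{wessel00,wessel01}. They concern description logics with arbitrary axioms of the form $S\circ T\sqsubseteq R_1\sqcup\dots\sqcup R_k$. Grammar logics with arbitrary context-free rules are also undecidable \citep{bgm}. Our two staircases adapt the idea, used for such logics, of checking one path against two context-free conditions. The new constraint is that the only available axioms make a relation, or a union of relations, transitive. Clauses 4 and 5 of $\theta$ turn these disjunctive axioms into deterministic rules.

\citet{michaliszyn} obtains undecidable multimodal logics from universal Horn conditions. \citet{pht} prove undecidability of the two-variable fluted fragment with three transitive relations, or with two and equality. That language can quantify over unrelated pairs of worlds, which ours cannot.

On the decidable side, a transitive relation which merely \emph{contains} other relations is a standard feature of description logics \citep{hs}. \citet{mkgz} allow role chains and unions under syntactic restrictions. Our algorithms use elimination in the style of \citet{pratt}. The counting step of Lemma~\ref{lem:pivot} is the familiar labelling proof of the theorem of \citet{es}. We have not found the classification, the gluing lemma or the pivot argument in earlier work.

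\subsection{Discussion}

For introductions, the reduction axioms, completeness and polynomial space can be had together for flat families. Unless PSPACE equals EXPTIME, they can be had for no others. For a family that is not merging, no algorithm decides what the axioms prove, even though they eliminate every update.

The undecidability concerns this proof system and the models on which it is sound. It makes no claim about validity of the sum-product semantics over all transitive models. Our upper bounds assume that $\G$ is fixed, since the degree of the polynomial bounding $|\Pi|$ depends on the size of the groups.

For looped introductions we have proved completeness and the lower bounds, but not the upper bounds. A weak $\G$-model can force a path to return to a particular world, which our gluing of a history to a future does not handle. We leave open whether the same trichotomy holds there. Private introductions and deletions also remain to be classified.

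\end{document}
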